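# Accelerated proximal envelopes: the coordinate method without an inner accuracy condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pasechnyuk, Anikin and Matyukhin proved that randomized coordinate descent inside an accelerated proximal envelope attains the accelerated rate with high probability while keeping its cheap iterations. This paper gives a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions. No auxiliary problem is required to be solved to a prescribed accuracy. Instead, a single potential inequality bounds the expected total error in terms of itself, and Markov's inequality is applied once. The argument also shows that the number of inner steps need not depend on the target accuracy $\varepsilon$, which removes the factor $\log(1/\varepsilon)$ from the complexity.

**Keywords:** accelerated proximal method, Catalyst, coordinate descent, high-probability bounds, SoftMax.

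## 1. Introduction

The accelerated proximal point method of Güler [2] and its inexact version due to Monteiro and Svaiter [3] reduce convex minimization to a sequence of strongly convex auxiliary problems. Solving these by an unaccelerated method yields an accelerated one. This is the principle of Catalyst [4, 5] and of the envelopes in [6, 7].

Coordinate descent [8] is a natural inner method. Suppose that a partial derivative of $f:\mathbb R^n\to\mathbb R$ costs $O(s)$, with $s\ll n$. Then a plain coordinate step also costs $O(s)$, whereas the directly accelerated method of [9] updates whole vectors at every step. Pasechnyuk, Anikin and Matyukhin [1] (see also [10]) showed that the envelope combines the cheap step with the accelerated rate. Their method finds an $\varepsilon$-solution with probability at least $1-\delta$ at cost

$$
O\left(sn\sqrt{\frac{\overline L R^2}{\varepsilon}}\,\log\frac1{\varepsilon^{1/2}\delta}\right). \tag{1}
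$$

Here $\overline L$ is the mean of the coordinate Lipschitz constants and $R$ is the initial distance to a solution. Constants of the problem are suppressed inside the logarithm.

The existing proofs [1, 7, 10] are built around an accuracy condition for the auxiliary problem. Given the linear rate of the inner method, they proceed in four stages:

1. Prove or quote a convergence theorem for the envelope, assuming that every inner call satisfies the Monteiro–Svaiter condition.
2. Replace that condition by a sufficient one on distances to the exact proximal point.
3. Convert the inner rate into a bound on the probability that one call violates the new condition.
4. Take a union bound over all calls.

The streamlined account in [11, Chapter 5] also makes every call meet an accuracy condition. For randomized inner methods it then bounds the expected stopping time.

The proof below has no such condition. Stage 1 becomes an inequality that is valid whatever the inner method returns. Its two error terms are the squared gradient norms at the end and at the start of the inner call. These are the very quantities that the inner rate compares, so stages 2–4 are replaced by summing the inequality and taking expectations.

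The potential is that of Monteiro and Svaiter [3], and the coordinate descent estimate is Nesterov's [8]. Both computations are given in full. The closest relative of our one-step inequality is in Kovalev et al. [12], where the final inner gradient is weighed against the distance from the centre to the exact proximal point. Carmon et al. [13] cancel inner errors against the decrease of a potential to obtain bounds in expectation for a different envelope. What is added here is the comparison with the initial inner gradient, and the observation that the summed inequality controls the total error with high probability.

Section 2 contains the whole proof. Section 3 specializes the result to the SoftMax problem.

## 2. Theoretical guarantees

As in [1], the problem is $\min_{x\in\mathbb R^n}f(x)$, the norm is Euclidean, and the assumptions are:

1. $f$ is convex and differentiable, with a minimizer $x_*$;
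2. $|\nabla_i f(x+ue_i)-\nabla_i f(x)|\le L_i|u|$ for all $x\in\mathbb R^n$, $u\in\mathbb R$ and $i=1,\dots,n$;
3. $\nabla f$ is $L$-Lipschitz.

Fix $x_0\in\mathbb R^n$ and $H>0$, and put

$$
R=\|x_0-x_*\|,\qquad \overline L=\frac1n\sum_{i=1}^nL_i,\qquad Z=\sum_{i=1}^n(H+L_i),\qquad \rho=\frac LH .
$$

We exclude the trivial cases $R=0$ and $\overline L=0$, in which $x_0$ is optimal. The method of [1] consists of the following two algorithms.

> **Algorithm 1 (envelope).** Set $\lambda=1/(2H)$, $A_0=0$, $v_0=x_0$. For $k=0,\dots,\widetilde N-1$:
>
> 1. Set $a_{k+1}=\frac12\big(\lambda+\sqrt{\lambda^2+4\lambda A_k}\big)$ and $A_{k+1}=A_k+a_{k+1}$.
> 2. Set $\widetilde x_k=(A_kv_k+a_{k+1}x_k)/A_{k+1}$.
> 3. Run Algorithm 2 on $F_k(y)=f(y)+\frac H2\|y-\widetilde x_k\|^2$ from $y_0=\widetilde x_k$, and call its output $v_{k+1}$.
> 4. Set $x_{k+1}=x_k-a_{k+1}\nabla f(v_{k+1})$.
>
> Return $v_{\widetilde N}$.

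> **Algorithm 2 (coordinate descent on $F$ from $y_0$).** For $t=0,\dots,N-1$, independently draw an index $i$ with probability $(H+L_i)/Z$ and set
> $$y_{t+1}=y_t-\frac{\nabla_iF(y_t)}{H+L_i}\,e_i .$$
> Return $y_N$.

Step 1 of Algorithm 1 gives $a_{k+1}^2=\lambda A_{k+1}$. Hence $\sqrt{A_{k+1}}-\sqrt{A_k}\ge a_{k+1}/(2\sqrt{A_{k+1}})=\sqrt\lambda/2$, and so

$$
A_{k+1}=2Ha_{k+1}^2,\qquad A_k\ge\frac{k^2}{8H}. \tag{2}
$$

We begin with the usual rate of the inner method, written for gradients.

**Proposition 2.1.** *Let $\mathbb E_k$ denote expectation conditional on the draws made before outer iteration $k$. Then*

$$
\mathbb E_k\|\nabla F_k(v_{k+1})\|^2\le(1+\rho)\,e^{-NH/Z}\,\|\nabla F_k(\widetilde x_k)\|^2. \tag{3}
$$

*Proof.* The function $G=F_k-\min F_k$ is $H$-strongly convex and $(H+L)$-smooth. Minimizing its lower and upper quadratic bounds at $y$ gives

$$
2H\,G(y)\le\|\nabla G(y)\|^2\le2(H+L)\,G(y).
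$$

A step in coordinate $i$ lowers $G$ by at least $|\nabla_iG(y_t)|^2/(2(H+L_i))$. The average of this quantity over $i$ is $\|\nabla G(y_t)\|^2/(2Z)\ge(H/Z)\,G(y_t)$. Hence $\mathbb E_kG(y_N)\le e^{-NH/Z}G(y_0)$. Now use the right-hand bound of the display at $y_N$ and the left-hand bound at $y_0$. ∎

The same two gradients govern the potential

$$
\Phi_k=A_k\big(f(v_k)-f(x_*)\big)+\tfrac12\|x_k-x_*\|^2\ \ge0,\qquad \Phi_0=\tfrac12R^2 .
$$

**Proposition 2.2.** *Whatever point $v_{k+1}$ the inner method returns,*

$$
\Phi_{k+1}-\Phi_k\le a_{k+1}^2\left(\|\nabla F_k(v_{k+1})\|^2-\frac{\|\nabla F_k(\widetilde x_k)\|^2}{2+\rho^2}\right). \tag{4}
$$

*Proof.* Write $a=a_{k+1}$, $v=v_{k+1}$, $g=\nabla f(v)$ and $d=v-\widetilde x_k$. Using in turn $x_{k+1}=x_k-ag$, convexity, the definition of $\widetilde x_k$, and (2), we get

$$
\begin{aligned}
\Phi_{k+1}-\Phi_k
&=A_k\big(f(v)-f(v_k)\big)+a\big(f(v)-f(x_*)\big)+a\langle g,x_*-x_k\rangle+\tfrac{a^2}2\|g\|^2\\
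&\le\big\langle g,\ A_k(v-v_k)+a(v-x_k)\big\rangle+\tfrac{a^2}2\|g\|^2\\
&=A_{k+1}\langle g,d\rangle+\tfrac{a^2}2\|g\|^2\\
&=a^2\Big(\|g+Hd\|^2-\tfrac12\|g\|^2-H^2\|d\|^2\Big).
\end{aligned}
$$

Here $g+Hd=\nabla F_k(v)$. Since $\nabla F_k(\widetilde x_k)=\nabla f(\widetilde x_k)$, assumption 3 and the Cauchy–Schwarz inequality give

$$
\|\nabla F_k(\widetilde x_k)\|^2\le\big(\|g\|+\rho H\|d\|\big)^2\le(2+\rho^2)\Big(\tfrac12\|g\|^2+H^2\|d\|^2\Big).
$$

Substitution yields (4). ∎

**Theorem 2.3.** *Let $H>0$, $0<\delta<1$, $\widetilde N\ge1$ and*

$$
N\ge\frac ZH\ln\frac{2(1+\rho)(2+\rho^2)}{\delta}. \tag{5}
$$

*Then, with probability at least $1-\delta$,*

$$
f(v_{\widetilde N})-f(x_*)\le\frac{8HR^2}{\widetilde N^2}.
$$

*Proof.* Summing (4) gives

$$
\Phi_{\widetilde N}+Q\le\Phi_0+P, \tag{6}
$$

where

$$
P=\sum_{k<\widetilde N}a_{k+1}^2\|\nabla F_k(v_{k+1})\|^2,\qquad
Q=\sum_{k<\widetilde N}a_{k+1}^2\frac{\|\nabla F_k(\widetilde x_k)\|^2}{2+\rho^2}.
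$$

The weights $a_{k+1}$ are deterministic. A run has finitely many outcomes, so all expectations are finite. By (3) and (5), and then by (6),

$$
\mathbb EP\le\frac\delta2\,\mathbb EQ\le\frac\delta2\,(\Phi_0+\mathbb EP).
$$

As $\delta<1$, this forces $\mathbb EP\le\delta\Phi_0$. By Markov's inequality, $P\le\Phi_0$ with probability at least $1-\delta$. On that event, (6) gives $A_{\widetilde N}\big(f(v_{\widetilde N})-f(x_*)\big)\le2\Phi_0=R^2$, and (2) finishes the proof. ∎

This contains the convergence theorem of [1], with its constants.

**Corollary 2.3.1** ([1, Theorem 2.3]). *For $\varepsilon>0$ and $0<\delta<1$, the bound $\Pr\big(f(v_{\widetilde N})-f(x_*)<\varepsilon\big)\ge1-\delta$ holds whenever*

$$
\widetilde N\ge\left\lceil\frac{4\sqrt{15}}5\sqrt{\frac{HR^2}\varepsilon}\right\rceil,\qquad
N\ge\left\lceil\frac ZH\ln\left\{\frac{\widetilde N}\delta(1+\rho)(3+2\rho)^2\right\}\right\rceil. \tag{7}
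$$

*Moreover, the second condition may be weakened to (5).*

*Proof.* The second condition implies (5), because $(3+2\rho)^2\ge2(2+\rho^2)$. The first gives $8HR^2/\widetilde N^2\le\frac56\varepsilon$. ∎

Up to rounding and the logarithm, the total number $\widetilde NN$ of coordinate steps is proportional to

$$
\frac{ZR}{\sqrt{H\varepsilon}}=\frac{nR}{\sqrt\varepsilon}\left(\sqrt H+\frac{\overline L}{\sqrt H}\right),
$$

which is least at $H=\overline L$. It remains to count operations.

**Theorem 2.4.** *Suppose that a partial derivative of $f$ costs $O(s)$ operations, where $s\ge1$. Take $H=\overline L$, the least $\widetilde N$ allowed by (7), and the least $N$ allowed by (5). Then $f(v_{\widetilde N})-f(x_*)<\varepsilon$ with probability at least $1-\delta$. The method uses $O(n)$ memory, has amortized cost $O(s)$ per coordinate step, and has total cost*

$$
T=O\left(sn\left\lceil\sqrt{\frac{\overline LR^2}\varepsilon}\,\right\rceil\log\frac{2+L/\overline L}\delta\right). \tag{8}
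$$

*Proof.* The accuracy claim is Corollary 2.3.1. The alias method [14] samples from a fixed distribution on $n$ points in $O(1)$ operations, after $O(n)$ preprocessing. An inner step computes $\nabla_iF_k(y)=\nabla_if(y)+H(y^i-\widetilde x_k^i)$ and changes one entry of $y$ in place, so it costs $O(s)$.

The rest of an outer iteration is one full gradient and a bounded number of vector operations. This costs $O(sn)$, which is $O(sN)$ since $N\ge Z/H=2n$. Thus $T=O(s\widetilde NN)$, and substituting $\widetilde N$ and $N$ gives (8). Only a bounded number of arrays of length $n$ are stored. ∎

With the larger $N$ from (7), the same count $T=O(s\widetilde NN)$ gives (1), which is [1, Theorem 2.5]. The dependence on $L/\overline L$ displayed in (8) is present there too, but is suppressed in the notation. Table 1 compares the two analyses.

| Analysis | Accuracy condition on each inner call | Sufficient value of $NH/Z$ | Error with probability $1-\delta$ |
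|---|---|---|---|
| [1, 10] | required | $\ln\dfrac{\widetilde N(1+\rho)(3+2\rho)^2}{\delta}$ | $\dfrac{48}{5}\cdot\dfrac{HR^2}{\widetilde N^2}$ |
| Theorem 2.3 | none | $\ln\dfrac{2(1+\rho)(2+\rho^2)}{\delta}$ | $8\cdot\dfrac{HR^2}{\widetilde N^2}$ |

*Table 1. Two analyses of the same method.*

The factor $\log(1/\varepsilon)$ was already known to be removable from the *expected* number of steps when every call runs until an accuracy condition holds ([11, Section 5.5.4], [10, Theorem 4]). In (8) the number of steps is fixed in advance, and no condition is tested.

## 3. Application to SoftMax

The motivating problem of [1, 7] is the minimization of

$$
f(x)=\gamma\ln\sum_{j=1}^m\exp\left(\frac{[Bx]_j}\gamma\right)-\langle b,x\rangle,\qquad B\in\mathbb R^{m\times n},\quad\gamma>0 .
$$

Assume that $f$ has a minimizer and that $|B_{ji}|\le1$. Assume also that every column of $B$ has at most $s$ nonzero entries and that no row is zero, so that $m\le sn$.

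Put $w_j=\exp([Bx]_j/\gamma)$ and $W=\sum_jw_j$. Differentiation gives

$$
\nabla_if(x)=\frac1W\sum_jB_{ji}w_j-b_i,\qquad
0\le\langle\nabla^2f(x)u,u\rangle\le\frac1{\gamma W}\sum_jw_j[Bu]_j^2 .
$$

We may therefore take $L_i=1/\gamma$ and $L=n/\gamma$.

Following [1, 7], store the $w_j$ and $W$, using $O(m)$ extra memory. In exact arithmetic with unit-cost exponentials, a partial derivative then costs $O(s)$, and so does the update after a coordinate step. Rebuilding the stored values at $\widetilde x_k$ costs $O(sn)$ per outer iteration, which the proof of Theorem 2.4 already allows. Thus, for $\varepsilon\le R^2/\gamma$,

$$
T=O\left(\frac{snR}{\sqrt{\gamma\varepsilon}}\log\frac{2n}\delta\right).
$$

With the same constants, the standard bound for the fast gradient method [15] is $O\big(sn^{3/2}R/\sqrt{\gamma\varepsilon}\big)$.

## 4. Conclusion

The convergence theorem of [1] follows from the two inequalities (3) and (4) and one application of Markov's inequality. The proof needs no stopping rule, no estimates of distances to exact proximal points, and no union bound. Because it controls only the sum of the inner errors, one inner budget serves for every target accuracy.
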